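# Convergence with Finite 3/2-Variation of the Steepest Descent Method for Quasiconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiwiel and Murty showed that, for a continuously differentiable quasiconvex $f:\mathbb R^n\to\mathbb R$, the iterates of Armijo's steepest descent method either converge to a stationary point or tend to infinity. Under the same hypotheses, we prove that convergent iterates have finite $3/2$-variation. This exponent is optimal for every $n\ge2$. The result persists when the gradients carry cube summable relative errors. Among nonincreasing error bounds, cube summability is also necessary for $n\ge3$. If $\nabla f$ is locally Hölder continuous of order $\nu\in(0,1)$, the variation exponent improves to $(3-\nu)/2$, which is optimal for $n\ge 2$ over the class of line searches considered.

**Key Words.** Steepest descent methods, quasiconvex functions, Armijo's line search, $p$-variation, inexact gradients, self-contracted curves.

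## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable and quasiconvex. We study the iteration

$$x^{k+1}=x^k-t_kd^k,\qquad \|d^k-g^k\|\le e_k\|g^k\|,\qquad g^k=\nabla f(x^k),\tag{1}$$

with relative error bounds $e_k\in[0,1/2]$. The stepsizes are those of Armijo (Ref. 1),

$$t_k=\max\{t\in\{1,\tfrac12,\tfrac14,\dots\}: f(x^k-td^k)\le f(x^k)-\alpha t\langle g^k,d^k\rangle\},\tag{2}$$

with $\alpha\in(0,1)$, or more generally any stepsizes satisfying Assumption 2.1 below.

For $e_k\equiv0$, Kiwiel and Murty (Ref. 2) proved that $\{x^k\}$ converges to a stationary point, unless $f$ has no minimizer, $\|x^k\|\to\infty$, and $f(x^k)\downarrow\inf f$. In the convergent case, their argument shows that the step lengths are square summable. We measure convergence by the $p$-variation

$$V_p=\sup\Big\{\sum_{i=0}^{m-1}\|x^{k_{i+1}}-x^{k_i}\|^p:\ m\ge1,\ k_0<k_1<\dots<k_m\Big\}.\tag{3}$$

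If $V_p<\infty$, then $\{x^k\}$ converges, its step lengths are $p$-summable, and it moves by more than $\epsilon$ over at most $V_p\epsilon^{-p}$ nonoverlapping index intervals. The number $V_1$ is the length of the trajectory.

**Theorem 1.1. Global Convergence.** If $\sum_k e_k^3<\infty$, then one of the following holds:

(a) $x^k\to\bar x$, $\nabla f(\bar x)=0$, and $V_{3/2}<\infty$;

(b) $\|x^k\|\to\infty$ and $f(x^k)\downarrow\inf f$.

If $\sum_ke_k^\kappa<\infty$ for some $\kappa\in(0,3)$, in particular if $e_k\equiv0$, then (b) implies $\arg\min f=\emptyset$.

Part (a) comes from the case $\nu=0$ of the next result. In that case the Hölder condition only says that $\nabla f$ is locally bounded, which is automatic.

**Theorem 1.2. Hölder Gradients.** Let $\bar x$ be a cluster point of $\{x^k\}$, and let $\nabla f$ be Hölder continuous of order $\nu\in[0,1]$ near $\bar x$. Put

$$p=(3-\nu)/2,\qquad q=(3-\nu)/(1-\nu).$$

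Suppose that $\sum_ke_k^q<\infty$ if $\nu<1$, and that $e_k\to0$ if $\nu=1$. Then $x^k\to\bar x$, $\nabla f(\bar x)=0$, and $V_p<\infty$. For the stepsizes (2), also $\sum_kt_k\|g^k\|^p<\infty$.

**Theorem 1.3. Sharpness.** Fix $\alpha\in(0,1)$. In each statement below, $f$ is continuously differentiable and quasiconvex, and has a minimizer.

(i) For every positive nonincreasing $\{a_k\}$ with $\sum_ka_k^{3/2}<\infty$, there are $f:\mathbb R^2\to\mathbb R$ and $x^0$ for which (1)–(2) with $d^k=g^k$ gives $\|x^{k+1}-x^k\|\ge a_k$ for all $k$. In particular, one may have $V_{p'}=\infty$ for all $p'<3/2$.

(ii) For every nonincreasing $\{e_k\}\subset(0,1/2]$ with $\sum_ke_k^3=\infty$, there are $f:\mathbb R^3\to\mathbb R$ and a bounded nonconvergent sequence satisfying (1)–(2).

(iii) Let $\nu\in(0,1)$, with $p,q$ as above. There are convex functions with $\nu$-Hölder gradients, and sequences satisfying (1) and Assumption 2.1, with the following properties. In $\mathbb R^2$, $e_k\equiv0$ and $V_{p'}=\infty$ for all $p'<p$. In $\mathbb R^3$, $\sum_ke_k^{q'}<\infty$ for all $q'>q$, and $\{x^k\}$ is bounded but not convergent.

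The theorem of Ref. 2, and the related one of Ref. 3, were later extended to gradient projection (Ref. 4) and to Riemannian manifolds (Ref. 5). For convex $f$, Ref. 6 admits scaling matrices whose deviations from the identity are summable. These works establish convergence but do not bound the variation.

The closest quantitative results concern self-contracted curves, which have finite length when bounded (Refs. 7–8). The gradient iterates are self-contracted if $f$ is convex, $\nabla f$ is $L$-Lipschitz, and either $t_k\le1/L$ or $t_k$ is found by backtracking with $\alpha=1/2$ (Refs. 9–10). For quasiconvex $f$, the length bound of Ref. 9 covers the continuous gradient flow. Theorem 1.3(i) shows that it fails for Armijo's method.

Our proof cuts the sequence into blocks whose endpoints are almost self-contracted, and then estimates the motion inside the blocks by induction. Theorems 1.1 and 1.2 are proved in Section 2, and Theorem 1.3 in Section 3. Section 4 gives some consequences and two questions that remain open.

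## 2. Global Convergence and Variation of Steepest Descent

The following condition is in force throughout. For $d^k=g^k$, it covers all the line searches admitted in Ref. 2.

**Assumption 2.1.** There are $\phi:\mathbb R_+\to\mathbb R_+$, $\alpha\in(0,1)$, $\beta>0$, $\tau>0$, and $\gamma>1$ such that, for every $k$:

(A1) $\phi(t)\le\alpha t$ for $0<t\le\tau$;

(A2) $t_k>0$ and $\phi(t_k)\ge\beta t_k^2$;

(A3) $f(x^{k+1})\le f(x^k)-\phi(t_k)\langle g^k,d^k\rangle$;

(A4) $t_k\ge\tau$, or $f(x^k-\tilde t_kd^k)\ge f(x^k)-\phi(\tilde t_k)\langle g^k,d^k\rangle$ for some $\tilde t_k\in[t_k,\gamma t_k]$.

Rule (2) satisfies it with $\phi(t)=\alpha t$, $\beta=\alpha$, $\tau=1$, and $\gamma=2$.

If some $g^k$ vanishes, the sequence is constant from then on, and Theorems 1.1 and 1.2 are trivial. We therefore assume that $s_k:=t_k\|g^k\|>0$ for all $k$. Let $B(x,r)$ denote a closed ball. For indices $a\le b$, define

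$$Q(a,b)=(2/\beta)[f(x^a)-f(x^b)],\qquad E(a,b)=\sum_{a\le k<b}e_ks_k,$$

$$\rho(a,b)=\|x^a-x^b\|+E(a,b),\qquad \sigma(a,b)=\rho(a,b)+\sqrt{Q(a,b)}.$$

Over adjacent index intervals, $Q$ and $E$ are additive, while $\rho$ and $\sigma$ are subadditive. Since $\langle g^k,d^k\rangle\ge\|g^k\|^2/2$, we get from (1) and (A2)–(A3) that

$$s_k^2\le Q(k,k+1),\qquad \|x^{k+1}-x^k\|\le\tfrac32s_k,\qquad \rho(k,k+1)\le2s_k.\tag{4}$$

The first lemma adds error terms to two familiar estimates. One is the quasi-Fejér inequality of Ref. 2. The other is the inscribed ball inequality used for quasiconvex subgradient methods (see Ref. 11).

**Lemma 2.1.** If $a\le b$ and $f(y)\le f(x^b)$, then

$$\|x^b-y\|\le\|x^a-y\|+\sqrt{Q(a,b)}+E(a,b).\tag{5}$$

If $f\le f(x^k)$ on $B(z,r)$, then

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2+2s_k(e_k\|x^k-z\|-r)+3s_k^2.\tag{6}$$

**Proof.** By quasiconvexity, $f(y)\le f(x^k)$ implies $\langle g^k,y-x^k\rangle\le0$. For such $y$, we have $\|x^k-t_kg^k-y\|^2\le\|x^k-y\|^2+s_k^2$, and therefore

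$$\|x^{k+1}-y\|\le(\|x^k-y\|^2+s_k^2)^{1/2}+e_ks_k.$$

Induction gives $\|x^b-y\|\le(\|x^a-y\|^2+\sum_{a\le k<b}s_k^2)^{1/2}+E(a,b)$, which implies (5).

For (6), take $y=z+rg^k/\|g^k\|$ to get $\langle g^k,x^k-z\rangle\ge r\|g^k\|$. Then $t_k\langle d^k,x^k-z\rangle\ge s_k(r-e_k\|x^k-z\|)$, and it remains to expand the square. □

Applying (5) on $[a,k]$ with $y=x^b$, we obtain, for $a\le k\le l\le b$,

$$\rho(k,b)\le\sigma(a,b),\qquad\|x^k-x^l\|\le2\sigma(a,b),\qquad\sigma(k,l)\le3\sigma(a,b).\tag{7}$$

Put $\lambda=1/(4n+4)$ and $\Lambda=3+1/\lambda$. In Lemmas 2.2–2.4, the constants $C,C_1,C_2\ge1$ depend on $n$ only. The next proof adapts the mean width argument of Refs. 7–8, and its version for $\lambda$-curves in Ref. 12, to additive errors.

**Lemma 2.2.** Let $y^0,\dots,y^J\in\mathbb R^n$ form a set of diameter $D$. Let $\eta_0,\dots,\eta_{J-1}\ge0$ and $\eta(j,i)=\sum_{j\le l<i}\eta_l$. If

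$$\|y^i-y^m\|\le\|y^j-y^m\|+\lambda\|y^j-y^i\|+\eta(j,i)\quad\text{whenever } j<i<m,\tag{8}$$

then $\sum_{j<J}\|y^{j+1}-y^j\|\le C[D+\eta(0,J)]$.

**Proof.** Fix $j<J$ and write $v^i=y^i-y^j$ for $i>j$. Call $i$ regular if $\eta(j,i)<\lambda\|v^i\|$. For regular $i<m$, (8) gives $\|v^i-v^m\|\le\|v^m\|+2\lambda\|v^i\|$. Squaring yields

$$\langle v^i,v^m\rangle\ge-2\lambda\|v^i\|\|v^m\|.$$

Let $w$ be the point of least norm in the convex hull of the unit vectors $v^i/\|v^i\|$ with $i$ regular. If there is no regular index, let $w=0$. Otherwise, $w$ is a convex combination of at most $n+1$ of these vectors, so

$$\|w\|^2\ge1/(n+1)-2\lambda=2\lambda.$$

Hence $\langle w,v^i\rangle\ge\|w\|^2\|v^i\|\ge2\lambda\|v^i\|$ for every regular $i$.

Let $\xi\in B(w,\lambda)\subset B(0,2)$. For regular $i$, we have $\langle\xi,v^i\rangle\ge\lambda\|v^i\|$. For the other $i$, we have $\|v^i\|\le\eta(j,i)/\lambda$ and $\langle\xi,v^i\rangle\ge-2\eta(j,i)/\lambda$. In both cases,

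$$\langle\xi,v^i\rangle+(3/\lambda)\eta(j,i)\ge\lambda[\|v^i\|+\eta(j,i)]\ge(\lambda/3)\|v^{j+1}\|.\tag{9}$$

The last inequality is clear for $i=j+1$. For $i>j+1$, it holds because (8) gives

$$\|v^{j+1}\|\le\|v^i\|+\|y^{j+1}-y^i\|\le2\|v^i\|+\lambda\|v^{j+1}\|+\eta_j.$$

Now define

$$P_j(\xi)=\min_{i\ge j}\{\langle\xi,y^i\rangle+(3/\lambda)\eta(0,i)\}.$$

These functions are nondecreasing in $j$, and $P_J-P_0\le2D+(3/\lambda)\eta(0,J)$ on $B(0,2)$. By (9), $P_{j+1}-P_j\ge(\lambda/3)\|y^{j+1}-y^j\|$ on a ball of radius $\lambda$ contained in $B(0,2)$. Integrate over $B(0,2)$ and sum over $j$. □

**Lemma 2.3.** For $a<b$, there are indices $a=k_0<\dots<k_J=b$ such that the numbers $\ell_j=\sqrt{Q(k_j,k_{j+1})}$ satisfy

$$\sigma(k_j,k_{j+1})\le\Lambda\ell_j,\qquad\sum_{j<J}\ell_j\le C_1\sigma(a,b).\tag{10}$$

**Proof.** Given $k_j<b$, let $k_{j+1}$ be the largest $l\in(k_j,b]$ with

$$\rho(k_j,l)\le(2+1/\lambda)\sqrt{Q(k_j,l)}.$$

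The index $l=k_j+1$ qualifies by (4). This gives the first part of (10).

If $k_{j+1}\le l<b$, then $l+1$ does not qualify. Since $s_l\le\sqrt{Q(k_j,l+1)}$, it follows that

$$\rho(k_j,l)\ge\rho(k_j,l+1)-2s_l\ge\sqrt{Q(k_j,l)}/\lambda.\tag{11}$$

By (5) and (11), the points $y^j=x^{k_j}$ satisfy (8) with $\eta_j=2E(k_j,k_{j+1})$. Lemma 2.2 and (7) now give $\sum_j\rho(k_j,k_{j+1})\le C\sigma(a,b)$. Finally, $\ell_j\le\lambda\rho(k_j,k_{j+1})$ for $j<J-1$ by (11), and $\ell_{J-1}\le\sigma(a,b)$. □

We call the intervals $[k_j,k_{j+1}]$ the blocks of $[a,b]$. Index intervals are called nonoverlapping if they have no step in common.

**Lemma 2.4.** Let $a<b$. For $\delta>0$, let $N(\delta)$ be the largest number of nonoverlapping intervals $[k,l]\subset[a,b]$ with $\|x^k-x^l\|>\delta$. Then $\delta^2N(\delta)\le C\sigma(a,b)^2$.

**Proof.** Write $\sigma=\sigma(a,b)$. By (7), $N(\delta)=0$ for $\delta\ge2\sigma$. Hence $M:=\sup_{\delta>0}\delta^2N(\delta)$ is finite.

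Fix $\delta<2\sigma$, and put $\delta'=\delta/(8\Lambda)$. Group the indices $k\in[a,b]$ according to the integer part of $Q(a,k)/\delta'^2$. The nonempty groups are intervals $[a_i,b_i]$, $i=1,\dots,W$, with

$$Q(a_i,b_i)<\delta'^2,\qquad W\le1+\sigma^2/\delta'^2\le C\sigma^2/\delta^2.$$

Consider a family of intervals realizing $N(\delta)$. Fewer than $W$ of them have endpoints in different groups.

Suppose that a member $[k,l]$ lies in the group $[a_i,b_i]$, and divide this group into blocks. By (7) and (10), two iterates in the same block are at most $2\Lambda\delta'=\delta/4$ apart. Thus the blocks contained in $[k,l]$ account for a displacement greater than $\delta/2$, and so they satisfy $\Lambda\sum\ell_j>\delta/2$. By (10), the group contains at most $2\Lambda C_1\sigma(a_i,b_i)/\delta$ members of the family. Writing $D_i=\|x^{a_i}-x^{b_i}\|$ and summing over the groups, we obtain

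$$N(\delta)\le C_2\Big[W+E(a,b)/\delta+\sum_iD_i/\delta\Big].$$

At most $N(t)$ of the numbers $D_i$ exceed $t$. Therefore,

$$\sum_iD_i\le2C_2\delta W+\int_{2C_2\delta}^\infty N(t)\,dt\le2C_2\delta W+M/(2C_2\delta).$$

These inequalities give $\delta^2N(\delta)\le C\sigma^2+M/2$. Taking the supremum over $\delta$ proves the lemma. □

For the next two lemmas, fix $\nu\in[0,1]$, $p=(3-\nu)/2$, a point $\hat x$, and $R,H>0$ such that

$$\|\nabla f(x)-\nabla f(y)\|\le H\|x-y\|^\nu\quad\text{for distinct } x,y\in B(\hat x,3R).\tag{12}$$

Call $[a,b]$ admissible if $x^a,\dots,x^b\in B(\hat x,R)$ and $Q(a,b)\le R^2$. Subintervals of admissible intervals are admissible. Let $V_p(a,b)$ be the supremum (3) restricted to indices in $[a,b]$, with $V_p(a,a)=0$, and put

$$T(a,b)=V_p(a,b)+\sum_{a\le k<b}s_k^{2-p}Q(k,k+1)^{p-1}.$$

By (4), $T(a,b)\ge\sum_{a\le k<b}s_k^p$. From here on, constants may depend on $n,\nu,\beta,H,R$.

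**Lemma 2.5.** Let $[a,b]$ be admissible, $a<c\le b$, $\mu>0$, and $K\ge1$. If

$$Q(c-1,b)\ge\mu^2\qquad\text{and}\qquad\sigma(a,b)\le K\mu,$$

then $T(a,c)\le C_K\mu$, where $C_K$ depends also on $K$.

**Proof.** Note that $\mu\le R$. Choose a constant $\zeta>0$ with $H(2\zeta)^{1+\nu}\le\beta/2$ and $\zeta R^{(1-\nu)/(1+\nu)}\le1$. Put

$$r=\zeta\mu^{2/(1+\nu)}\le\mu,\qquad z=x^b-rg^b/\|g^b\|.$$

Every $y\in B(z,r)$ satisfies $\langle g^b,y-x^b\rangle\le0$ and $\|y-x^b\|\le2r$. By (12),

$$f(y)\le f(x^b)+H(2r)^{1+\nu}\le f(x^b)+\beta\mu^2/2\le f(x^{c-1}).$$

Thus (6) holds for $a\le k<c$, and $\|x^k-z\|\le2K\mu$ by (7). Summing (6), we find

$$2r\sum_{a\le k<c}s_k\le4K^2\mu^2+4K\mu E(a,c)+3Q(a,c)\le11K^2\mu^2.\tag{13}$$

By Hölder's inequality, (13), and $Q(a,c)\le K^2\mu^2$, the sum in the definition of $T(a,c)$ is at most $C_K\mu^2r^{p-2}$.

Next, let $D_i=\|x^{k_{i+1}}-x^{k_i}\|$ for an increasing sequence of indices in $[a,c]$. By (4) and (13), $\sum_iD_i\le C_K\mu^2/r$. By Lemma 2.4, at most $C_K\mu^2/t^2$ of the $D_i$ exceed $t$. Since $1\le p\le3/2$,

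$$\begin{aligned}\sum_iD_i^p&=p\int_0^\infty t^{p-1}\,\#\{i:D_i>t\}\,dt\\&\le p\,r^{p-1}\sum_iD_i+C_K\mu^2\int_r^\infty t^{p-3}\,dt\le C_K\mu^2r^{p-2}.\end{aligned}$$

Finally, $2-p=(1+\nu)/2$, so $\mu^2r^{p-2}=\zeta^{p-2}\mu$. □

Lemma 2.5 controls only those steps that are followed by a substantial decrease of $f$. The next lemma removes this restriction.

**Lemma 2.6.** There is a constant $C_3$ such that $T(a,b)\le C_3\sigma(a,b)$ for every admissible $[a,b]$.

**Proof.** We first note that, if $a=a_0\le\dots\le a_I=b$, then

$$T(a,b)\le\sum_{i<I}\big[T(a_i,a_{i+1})+4(2R)^{p-1}\sigma(a_i,a_{i+1})\big].\tag{14}$$

Indeed, consider an increment in (3) whose index interval lies in no single piece $[a_i,a_{i+1}]$. Its length is at most $2R$. By (7), its length is also at most the sum of $2\sigma(a_i,a_{i+1})$ over the pieces with which it shares a step. Each piece shares a step with at most two such increments, and (14) follows.

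Put $\bar\sigma=\rho+4\Lambda\sqrt Q$, so that $\sigma\le\bar\sigma\le4\Lambda\sigma$. We prove $T(a,b)\le A\bar\sigma(a,b)$ by induction on $b-a$, for a constant $A$ specified below. The case $a=b$ is trivial.

Let $a<b$, divide $[a,b]$ into blocks, and set $K=16\Lambda C_1$. Working from right to left, merge the blocks into runs as follows. If $j$ is the last block not yet used, its run consists of the blocks $i,\dots,j$, where $i\ge0$ is the smallest index with

$$\ell_i+\dots+\ell_j\le K\ell_j.$$

Let $\mathcal J$ be the set of the last blocks of the runs. Each run except the leftmost one satisfies $K\ell_j<\ell_{i-1}+\dots+\ell_j$, and each block occurs in at most two of these sums. For the leftmost run, $\ell_j\le\sqrt{Q(a,b)}$. Hence, by (10),

$$2\Lambda\sum_{j\in\mathcal J}\ell_j\le2\Lambda\sqrt{Q(a,b)}+(4\Lambda C_1/K)\sigma(a,b)\le\tfrac34\bar\sigma(a,b).\tag{15}$$

Consider the run $i,\dots,j$. By subadditivity, $\sigma(k_i,k_{j+1})\le\Lambda K\ell_j$. Let $c$ be the smallest index in $[k_j,k_{j+1}]$ with $Q(c,k_{j+1})<\ell_j^2/16$. Then $c>k_j$ and $Q(c-1,k_{j+1})\ge\ell_j^2/16$. Apply Lemma 2.5 to $[k_i,k_{j+1}]$, with $\mu=\ell_j/4$ and with $4\Lambda K$ in place of $K$. This gives

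$$T(k_i,c)\le C\ell_j.$$

For the rest of the run, (7) and (10) yield

$$\bar\sigma(c,k_{j+1})\le\sigma(k_j,k_{j+1})+\Lambda\ell_j\le2\Lambda\ell_j.$$

Since $c>a$, the induction hypothesis applies, and $T(c,k_{j+1})\le2\Lambda A\ell_j$.

By (7), both pieces $[k_i,c]$ and $[c,k_{j+1}]$ have $\sigma\le3\Lambda K\ell_j$. Apply (14) to the pieces of all the runs. With a constant $C_4$ independent of $A$, we get from (15) that

$$T(a,b)\le2\Lambda(A+C_4)\sum_{j\in\mathcal J}\ell_j\le\tfrac34(A+C_4)\bar\sigma(a,b).$$

The choice $A=3C_4$ completes the induction. □

Near a cluster point, Lemma 2.6 is strong enough to absorb the errors.

**Proof of Theorem 1.2.** Choose $R$ and $H$ so that (12) holds with $\hat x=\bar x$. Since $f(x^k)\downarrow f(\bar x)$, the numbers $Q_a=\sup_{b\ge a}Q(a,b)$ tend to zero. So does the $\ell^q$-norm $\eta_a$ of $\{e_k\}_{k\ge a}$, where $q=\infty$ if $\nu=1$. Note that $1/p+1/q=1$.

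For admissible $[a,b]$, Lemma 2.6 and Hölder's inequality give

$$T(a,b)\le C_3[3R+E(a,b)],\qquad E(a,b)\le\eta_aT(a,b)^{1/p}\le\eta_a[1+T(a,b)].$$

Consequently, if $C_3\eta_a\le1/2$, then

$$T(a,b)\le T^*:=6C_3R+1,\qquad E(a,b)\le\eta_a(1+T^*).\tag{16}$$

Given $\epsilon\in(0,R]$, choose $a$ such that $C_3\eta_a\le1/2$ and

$$\|x^a-\bar x\|+\tfrac52\sqrt{Q_a}+\eta_a(1+T^*)\le\epsilon.$$

Suppose that $[a,b]$ is admissible, as it is for $b=a$. Then (5) with $y=\bar x$, together with (4) and (16), gives $\|x^{b+1}-\bar x\|\le\epsilon$. Hence $[a,b+1]$ is admissible as well. By induction, $\|x^b-\bar x\|\le\epsilon$ and $T(a,b)\le T^*$ for all $b\ge a$. Thus $x^k\to\bar x$ and $V_p<\infty$.

Under (2), we have $Q(k,k+1)\ge s_k\|g^k\|$. The $k$th term of the sum in $T$ is then at least $t_k\|g^k\|^p$, so $\sum_kt_k\|g^k\|^p<\infty$.

Stationarity is obtained as in Ref. 2. Suppose that $\bar g=\nabla f(\bar x)\ne0$. Then $d^k\to\bar g$, and $t_k\to0$ because $s_k\to0$. For large $k$, (A1) and (A4) give

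$$[f(x^k-\tilde t_kd^k)-f(x^k)]/\tilde t_k\ge-\alpha\langle g^k,d^k\rangle.$$

By the mean-value theorem, the left side tends to $-\|\bar g\|^2$. The right side tends to $-\alpha\|\bar g\|^2$, which contradicts $\alpha<1$. □

It remains to determine when a cluster point exists.

**Lemma 2.7.** Let $\kappa\in[2,3]$ and $\sum_ke_k^\kappa<\infty$. Suppose that $F_k:=f(x^k)-f(\tilde x)\ge0$ for some $\tilde x$ and all $k$. If $\kappa<3$ or $\inf_kF_k>0$, then $\{x^k\}$ is bounded.

**Proof.** The $F_k$ are strictly decreasing, hence positive. Let $L\ge F_0$ be a Lipschitz constant of $f$ on $B(\tilde x,1)$, and put $r_k=F_k/L$. Then $f\le f(x^k)$ on $B(\tilde x,r_k)$.

Write $R_k=\|x^k-\tilde x\|$. For $u\ge0$ and $r>0$, we have $u-r\le u^{\kappa/2}r^{1-\kappa/2}$. Therefore,

$$2s_k(e_kR_k-r_k)\le R_k^{\kappa/2}(e_k^\kappa+s_k^2r_k^{2-\kappa}).$$

Since $R_k^{\kappa/2}\le1+R_k^2$, (6) yields

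$$1+R_{k+1}^2\le(1+R_k^2)(1+e_k^\kappa+s_k^2r_k^{2-\kappa}+3s_k^2).$$

By (4), $\sum_ks_k^2<\infty$ and

$$\sum_ks_k^2F_k^{2-\kappa}\le(2/\beta)\int_{\inf_kF_k}^{F_0}u^{2-\kappa}\,du<\infty.$$

Hence $\{R_k\}$ is bounded. □

**Proof of Theorem 1.1.** If $\{x^k\}$ has a cluster point, Theorem 1.2 with $\nu=0$ gives (a). Otherwise, $\|x^k\|\to\infty$. By Lemma 2.7 with $\kappa=3$, no $\tilde x$ then satisfies $f(\tilde x)<\lim_kf(x^k)$, so (b) holds. For the last assertion we may assume $\kappa\in[2,3)$. If $f$ had a minimizer $\tilde x$, Lemma 2.7 would exclude (b). □

## 3. Sharpness of the Exponents

In the examples below, the iterates zigzag across a narrow valley while advancing slowly along it.

**Proof of Theorem 1.3(i).** We first choose positive nonincreasing numbers $\theta_k$ with

$$\sum_k\theta_ka_k<\infty,\qquad a_k/\theta_k^2\to0.\tag{17}$$

By dominated convergence, there are $\delta_i>0$ with $\sum_ka_k\min\{\sqrt{a_k},\delta_i\}\le2^{-i}$. Then $\theta_k=\sum_{i\ge1}\min\{\sqrt{a_k},\delta_i\}$ has the required properties. Put

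$$w_k=\theta_k(a_k+a_{k+1}),\qquad u_k=\sum_{j\ge k}w_j,\qquad x^k=(u_k,(-1)^ka_k),$$

$$S_k^2=\|x^{k+1}-x^k\|^2=(1+\theta_k^2)(a_k+a_{k+1})^2.$$

Let $\epsilon_k=\min\{a_k,\theta_kw_k/2\}$. Define an even concave $C^1$ function $\Gamma_k$ by $\Gamma_k(a_k)=u_k$ and

$$\Gamma_k'(v)=-\theta_k^{-1}\min\{1,\max\{0,v-a_k+\epsilon_k\}/\epsilon_k\},\qquad v\ge0.$$

For $|v|\ge a_k$, we have $\Gamma_k(v)=u_k-(|v|-a_k)/\theta_k$. For $|v|\le a_k$, we have $u_k\le\Gamma_k(v)\le u_k+w_k/4$. Since $a_k$, $\theta_k$, and $w_k$ are nonincreasing, it follows in both ranges that $\Gamma_k-\Gamma_{k+1}\ge3w_k/4$. Hence the layers

$$L_k=\{(u,v):|u-\Gamma_k(v)|\le w_k/4\}$$

are disjoint, and $L_{k+1}$ lies to the left of $L_k$.

Let $h_k=8S_k^2/w_k\ge w_k$. Define $\psi_k$ by requiring that $\psi_k=0$ on $(-\infty,-w_k/4]$ and that $\psi_k'$ be even, vanish outside $[-w_k/4,w_k/4]$, and interpolate linearly the values $w_k,h_k,0$ at $0,w_k/8,w_k/4$. Then $\psi_k$ is nondecreasing, $\psi_k(0)\ge S_k^2$, and $\sup\psi_k\le4S_k^2$. Set

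$$f(u,v)=\sum_{k\ge0}\psi_k(u-\Gamma_k(v)).$$

This series converges uniformly. The gradient of its $k$th term vanishes outside $L_k$, and its norm is at most

$$h_k(1+\theta_k^{-2})^{1/2}=O(a_k/\theta_k^2).$$

By (17) and the disjointness of the layers, the series of gradients converges uniformly too. Thus $f$ is $C^1$. Also, $f\ge0=f(0,0)$.

Put $M_k=\sum_{j\ge k}\sup\psi_j$. On $L_k$, we have $f=M_{k+1}+\psi_k(u-\Gamma_k(v))$. To the left of $L_k$, $f\le M_{k+1}$, and to the right, $f\ge M_k$. For $M_{k+1}\le c<M_k$, the set $\{f\le c\}$ therefore has the form $\{u\le\Gamma_k(v)+\text{const}\}$, and is convex. The set $\{f\le0\}$ is the intersection of these sets, and $\{f\le M_0\}=\mathbb R^2$. Hence $f$ is quasiconvex.

Finally,

$$\nabla f(x^k)=w_k(1,(-1)^k/\theta_k)=x^k-x^{k+1},$$

$$f(x^k)-f(x^{k+1})\ge\psi_k(0)\ge\|\nabla f(x^k)\|^2.$$

So (2) accepts $t_k=1$, the method generates $\{x^k\}$, and $S_k\ge a_k$. For the last assertion of (i), take $a_k=[(k+2)\log^2(k+2)]^{-2/3}$. □

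**Proof of Theorem 1.3(ii).** Put $a_k=e_k^2/\sum_{j\le k}e_j^3$, which is nonincreasing. By the Abel–Dini theorem,

$$\sum_ka_k^{3/2}<\infty,\qquad\sum_ke_ka_k=\infty.$$

Regard the function from (i) as a function on $\mathbb R^3$ that does not depend on the third coordinate. Let $d^k=g^k\pm e_k\|g^k\|(0,0,1)$. Then $\langle g^k,d^k\rangle=\|g^k\|^2$, so the stepsizes and the first two coordinates are unchanged.

The third coordinate moves by $\pm e_kS_k$. These amounts tend to zero and are not summable. We can therefore choose the signs so that this coordinate stays bounded and crosses $[0,1]$ infinitely often. □

**Proof of Theorem 1.3(iii).** For $k\ge2$, put

$$a_k=(k\log^2k)^{-1/p},\qquad b_k=2a_k^{(1+\nu)/2},\qquad t_k=(a_k+a_{k+1})a_k^{-\nu}.$$

Since $t_kb_k\sim4a_k^p$, the numbers $u_k=\sum_{j\ge k}t_jb_j$ are finite. Let $\psi$ vanish on $(-\infty,0]$, and let $\psi'$ interpolate the points $(u_k,b_k)$ linearly and be constant on $[u_2,\infty)$. The slopes of $\psi'$ are

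$$(b_k-b_{k+1})/(t_kb_k)=O(k^{-1}a_k^{\nu-1}),$$

and they are bounded because $(1-\nu)/p<1$. Thus $\psi'$ is nondecreasing, bounded, and Lipschitz. It follows that

$$f(u,v)=\psi(u)+|v|^{1+\nu}/(1+\nu)$$

is convex, has a $\nu$-Hölder gradient, and is minimal at the origin.

The points $x^k=(u_k,(-1)^ka_k)$ satisfy $x^{k+1}=x^k-t_kg^k$. As $k\to\infty$,

$$f(x^k)-f(x^{k+1})\ge t_kb_kb_{k+1}\sim8a_k^2,\qquad t_k^2\|g^k\|^2\sim4a_k^2.$$

By convexity of $\psi$,

$$f(x^k-2t_kg^k)-f(x^k)\ge\frac{(a_k+2a_{k+1})^{1+\nu}-a_k^{1+\nu}}{1+\nu}-2t_kb_k^2.$$

The right side is positive for large $k$, since $t_kb_k^2=O(a_k^2)$. After finitely many iterates are discarded, Assumption 2.1 holds with $\phi(t)=\alpha t^2$, $\beta=\alpha$, $\tau=1$, and $\gamma=2$. As $\|x^{k+1}-x^k\|\ge a_k$, we have $V_{p'}=\infty$ for all $p'<p$.

For the example in $\mathbb R^3$, take $e_k=k^{-1/q}\log^2k$, starting late enough that $e_k\le1/2$. Then $\sum_ke_k^{q'}<\infty$ for all $q'>q$, while $\sum_ke_ka_k=\infty$. Add a third coordinate as in the proof of (ii). □

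## 4. Discussion of Line Searches and Scaling

First, for exact gradients the variation bound is uniform in $f$. Let $e_k\equiv0$, let $x^*$ be a minimizer, and put

$$R=\|x^0-x^*\|+\{2[f(x^0)-f(x^*)]/\beta\}^{1/2}.$$

By (5), every interval is admissible with $\hat x=x^*$. Lemma 2.6 then bounds $V_{3/2}$ in terms of $n$, $\beta$, $R$, and a Lipschitz constant of $f$ on $B(x^*,3R)$. No modulus of continuity of $\nabla f$ enters, and of Assumption 2.1 only (A2)–(A3) are used.

Second, Theorem 1.2 with $\nu>0$ and the stepsizes (2) yields a bound for the gradients. If $k$ is large and $t_k<1$, the rejection of $2t_k$ and (12) give

$$(1-\alpha)t_k\|g^k\|^2\le H(3t_k\|g^k\|)^{1+\nu}.$$

Since $g^k\to0$, there is $c>0$ such that $t_k\ge c\|g^k\|^{(1-\nu)/\nu}$ for all large $k$, including those with $t_k=1$. Hence

$$\sum_k\|g^k\|^\chi<\infty,\qquad\chi=1/\nu+(1-\nu)/2.$$

In particular, only $o(\epsilon^{-\chi})$ iterates have $\|g^k\|>\epsilon$. The standard exponent for gradient methods without quasiconvexity is $1/\nu+1$ (Ref. 13).

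Third, scaled directions $d^k=A_kg^k$ with $\|A_k-I\|\le1/2$ fit (1) with $e_k=\|A_k-I\|$. If the quasiconvex function $f$ has a minimizer and $\sum_k\|A_k-I\|^\kappa<\infty$ for some $\kappa\in(0,3)$, then the iterates converge to a stationary point. For unconstrained problems, this weakens both the convexity and the summability assumed in Ref. 6, Theorem 3.1.

Fourth, Armijo's rule (2) with exact gradients can produce infinite length for every $\nu\in(0,1)$. In the proof of Theorem 1.3(i), take

$$a_0\le1,\qquad\sum_ka_k^{(3+\nu)/(2+2\nu)}<\infty,\qquad\theta_k=a_k^{(1-\nu)/(2+2\nu)}.$$

Then (17) holds and $\epsilon_k=\theta_kw_k/2$. The gradient of the $k$th term of $f$ is $O(a_k/\theta_k^2)$, and its Lipschitz constant is $O(h_k/(w_k\theta_k^2))=O(\theta_k^{-4})$. Its $\nu$-Hölder constant is therefore $O(a_k^{1-\nu}\theta_k^{-2-2\nu})=O(1)$. Since the layers are disjoint, $\nabla f$ is $\nu$-Hölder. For rule (2) and $n\ge2$, the best variation exponent thus lies between $(3+\nu)/(2+2\nu)>1$ and $(3-\nu)/2$.

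We have not determined this exponent for $0<\nu<1$: Theorem 1.3(iii) gives optimality over Assumption 2.1, not for rule (2) alone. We also leave open whether the last assertion of Theorem 1.1 holds for $\kappa=3$.
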